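\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}

\title{The Optimal Deterministic Rate for Every Schedule of Regularization Factors in Saddle-Point Problems with a Lipschitz Nonlinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual methods solve a convex-concave saddle-point problem (SPP) through regularized primal and dual subproblems, whose factors $r$ and $s$ are usually subject to a step-size condition. In this paper, we determine up to absolute constants the best worst-case gap that a deterministic method can reach with any given sequence of factors, the two subproblems being solved in any given order. The coupling is linear in the dual variable and is given by an $L$-Lipschitz nonlinear map of the primal variable. No smoothness or strong convexity is assumed, and the dimension and the domains are unrestricted. The optimal gap is inversely proportional to an explicit integer, the effective length of the schedule. A new correction method attains it, given $L$ and bounds on the distances to a solution. A matching lower bound holds even when the factors are chosen adaptively. For constant factors that miss their balanced values by a ratio $\kappa$, relative accuracy $\varepsilon$ takes $\Theta(1/\varepsilon+\sqrt{\kappa/\varepsilon})$ iterations. Hence the smallest product $rs$ that permits the optimal complexity is of order $\varepsilon^{2}L^{2}$. The worst-case gap can be driven to zero exactly when both sequences of factors satisfy a M\"untz-type divergence condition.
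\end{abstract}

\noindent\textbf{Keywords:} Saddle-point problem, prediction-correction method, regularization factor, oracle complexity.

\section{INTRODUCTION}

Model predictive control, robust design and many other convex problems with nonlinear constraints lead to a saddle-point problem (SPP) of the form
\begin{equation}
\min_{v\in\mathcal V}\max_{w\in\mathcal W}\ \cL(v,w):=f(v)+\ip{w}{\Phi(v)}-g(w).\label{spp}
\end{equation}
Here $f$ and $g$ are convex and may be nonsmooth, the map $\Phi$ is $L$-Lipschitz, and the coupling term is convex in $v$. A primal-dual method accesses $f$ and $g$ through the two subproblems
\begin{subequations}\label{calls}
\begin{align}
\tilde v&=\arg\min\Big\{f(v)+\ip{\lambda}{\Phi(v)}+\frac r2\norm{v-c}^2\ \Big|\ v\in\mathcal V\Big\},\label{pcall}\\
\tilde w&=\arg\min\Big\{g(w)-\ip{q}{w}+\frac s2\norm{w-c}^2\ \Big|\ w\in\mathcal W\Big\},\label{dcall}
\end{align}
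\end{subequations}
where the method chooses the centers $c$ and the vectors $\lambda$ and $q$. We refer to (\ref{pcall}) as a \emph{primal call} and to (\ref{dcall}) as a \emph{dual call}. The numbers $r,s>0$ are the regularization factors. The ordered list of the types and factors of the calls is the \emph{schedule}.

Much of the literature asks which factors may be used. For a linear coupling, the method in \cite{CP} has an ergodic $O(1/t)$ rate when $rs>L^2$. In \cite{HY}, correction steps were introduced to relax this condition, and in \cite{HMXY} it was lowered to $rs>\frac34L^2$. Further ranges of parameters and adaptive rules are studied in \cite{Up,XH}. Projective splitting \cite{ES} converges with no condition on $rs$. In \cite{WG}, which is the starting point of this paper, Wang and Gong proposed a correction method for nonlinear $\Phi$ whose factors follow the local Jacobian, with the aim of making $r_ks_k$ as small as possible. Their threshold again has the constant $\frac34$, and their proof of the $O(1/t)$ rate uses a decreasing sequence of metrics. Each of these results concerns a particular way of combining the calls.

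A second line of work asks what the calls can achieve at best. For a single convex function, the accelerated proximal point method \cite{Gu} has the rate $(\sum_k r_k^{-1/2})^{-2}$, and a lower bound for prescribed step sizes is proved in \cite{JDR}. Lower bounds of order $1/t$ for splitting and for bilinear SPPs are given in \cite{WS,OX}; they do not depend on the factors. In \cite{CSYZZ}, the optimal residual is found for linear-span schemes built on a fixed linearized ADMM map. In \cite{Pod}, the gradient complexity of smooth, strongly convex-concave SPPs with nonlinear coupling is determined. Closest in spirit is \cite{ZW}, where Krylov acceleration is shown to make ADMM insensitive to its penalty on quadratic problems, and the nonlinear case is left open. Such insensitivity is useful because a change of factor may require a new matrix factorization \cite{OSQP}.

We determine what an arbitrary schedule can achieve on (\ref{spp}). Let $R_v$ and $R_w$ bound the distances from the starting point to a saddle point. The \emph{balanced factors} are
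\begin{equation}
r_*=LR_w/R_v,\qquad s_*=LR_v/R_w,\qquad\text{so that } r_*s_*=L^2 .\label{balanced}
\end{equation}
A call has the \emph{relative factor} $\rho=r/r_*$ or $\rho=s/s_*$. For an integer $N\ge1$, its \emph{mismatch} and its \emph{worth at level $N$} are
\begin{equation}
\kappa(\rho)=\rho+\frac1\rho,\qquad \nu_N(\rho)=\Big(1+\frac{\kappa(\rho)}N\Big)^{-1/2}.\label{worth}
\end{equation}
The \emph{effective length} $N^*$ is the largest $N$ such that the schedule contains $N$ disjoint blocks of consecutive calls, each with total primal worth at least $1$ and total dual worth at least $1$ at level $N$. Our results are the following.
\begin{enumerate}
\item An extrapolated primal-dual correction method (EPD-CM) reaches a gap of at most $12LR_vR_w/N^*$ whenever $N^*\ge1$. It uses $L$, $R_v$ and $R_w$, but needs no bound on $rs$ and no monotonicity or bounded variation of the factors.
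\item In high dimension, no deterministic method improves on this by more than an absolute constant. The lower bound already holds for linear $\Phi$, and it covers methods that choose their schedule adaptively.
\item We obtain the optimal rates for all constant factors and all power laws, and a necessary and sufficient condition on an infinite schedule for the worst-case gap to vanish.
\end{enumerate}
Section \ref{sec2} fixes the setting. Section \ref{sec3} presents the EPD-CM, its rate and the lower bound. Section \ref{sec4} treats specific schedules, and Section \ref{sec5} gives the conclusion.

\section{Preliminaries}\label{sec2}

All norms are Euclidean, and $P_{\mathcal Z}$ is the projection onto a closed convex set $\mathcal Z$. The constants $L,R_v,R_w>0$ are fixed.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are closed, proper and convex, with domains $\mathcal V\subseteq\R^n$ and $\mathcal W\subseteq\R^m$. There are closed convex sets $\mathcal X\supseteq\mathcal V$ and $\Lambda\supseteq\mathcal W$ and a starting point $(v^0,w^0)\in\mathcal X\times\R^m$ such that:
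\begin{enumerate}
\item[(i)] $\Phi:\mathcal X\to\R^m$ is $L$-Lipschitz;
\item[(ii)] $\ip{\lambda}{\Phi(\cdot)}$ is convex on $\mathcal V$ for every $\lambda\in\Lambda$;
\item[(iii)] some saddle point satisfies $\norm{v^*-v^0}\le R_v$ and $\norm{w^*-w^0}\le R_w$.
\end{enumerate}
\end{assumption}

The sets $\mathcal X$ and $\Lambda$ are meant to be simple. For affine $\Phi$, both can be the whole space. The exponential coupling $\Phi(v)=e^{Bv}-b$ of \cite{WG} is covered when $\mathcal V$ is bounded and $\mathcal W\subseteq\R^m_+$, with $\mathcal X$ a ball and $\Lambda=\R^m_+$.

The error of $(\bar v,\bar w)\in\mathcal V\times\mathcal W$ is the usual restricted gap
\[
\Gap(\bar v,\bar w)=\sup\big\{\cL(\bar v,w)-\cL(v,\bar w)\ \big|\ v\in\mathcal V,\ w\in\mathcal W,\ \norm{v-v^0}\le R_v,\ \norm{w-w^0}\le R_w\big\},
\]
and $\Gap=+\infty$ outside $\mathcal V\times\mathcal W$.

A \emph{method} is a deterministic procedure that knows $\Phi$, $\mathcal X$, $\Lambda$, the starting point and the three constants. It learns about $f$ and $g$ only through the calls (\ref{calls}), with $\lambda\in\Lambda$. A call returns its minimizer and the value of $f$ or $g$ there. Any computation is allowed between calls. For a finite schedule $\mathcal S$, we put
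\[
\mathcal E(\mathcal S)=\inf_{\text{methods with schedule }\mathcal S}\ \ \sup_{\text{problems}}\ \Gap(\text{output}),
\]
where the supremum runs over all problems, of all dimensions, that satisfy Assumption \ref{ass}.

\begin{definition}
A \emph{round at level $N$} is a block of consecutive calls in which the worths (\ref{worth}) of the primal calls sum to at least $1$, and so do those of the dual calls. A schedule is \emph{$N$-complete} if it contains $N$ disjoint rounds at level $N$. The effective length $N^*(\mathcal S)$ of a finite schedule is the largest such $N$, or $0$ if there is none.
\end{definition}

If we measure $v$ in units of $R_v$, $w$ in units of $R_w$ and $\cL$ in units of $LR_vR_w$, then
\begin{equation}
L=R_v=R_w=r_*=s_*=1,\label{units}
\end{equation}
and every factor equals its relative factor. The algorithm and the proofs in Section \ref{sec3} are written in these units. We will also use the identity
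\begin{equation}
\ip{z-z^+}{x-x'}=\tfrac12\big(\norm{z-x'}^2-\norm{z^+-x'}^2\big)+\tfrac12\big(\norm{z^+-x}^2-\norm{z-x}^2\big).\label{four}
\end{equation}

\section{Extrapolated Primal-Dual Correction Method}\label{sec3}

We first build a prediction step that accepts an arbitrary factor. We then join the primal and dual predictions by one correction per round. Finally, we prove that the resulting rate is optimal.

\subsection{Prediction with an Arbitrary Factor}

The two calls have a common form. Let $(\psi,\Psi,\mathcal Z,\mathcal M)$ be $(f,\Phi,\mathcal X,\Lambda)$ on the \emph{primal side} and $(g,-I_m,\R^m,\R^m)$ on the \emph{dual side}, and put
\[
\ell(x,\lambda)=\psi(x)+\ip{\lambda}{\Psi(x)},\qquad x\in\dom\psi,\ \lambda\in\mathcal M .
\]
On each side, $\Psi$ is $1$-Lipschitz on $\mathcal Z$, and a call minimizes $\ell(\cdot,\lambda)+\frac\rho2\norm{\cdot-c}^2$.

If $\rho$ is too large, a call moves the point too little, and we extrapolate the point away from its running average. If $\rho$ is too small, a call changes the subgradient too little, and we extrapolate the subgradient and the multiplier instead. The first device underlies the accelerated proximal point method \cite{Gu}. The second is its conjugate and is related to dual averaging \cite{Ne}. The multiplier is predicted and corrected as in \cite{CT,Ts}.

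Each side stores two centers $z\in\mathcal Z$ and $\mu\in\R^m$, and four averages $\bar x,\bar y,\bar p,\bar\lambda$, which are initially zero. A step receives a factor $\rho$, a weight $a>0$ and a convex quadratic function $G$ on $\R^m$. Let $A$ be the sum of the weights on this side so far, including $a$. We require
\begin{equation}
a\le1,\qquad a^2\kappa(\rho)\le A.\label{cond}
\end{equation}
With $\beta=\max\{1,a\rho\}$ and $\gamma=\max\{1,a/\rho\}$, the step is
\begin{subequations}\label{step}
\begin{align}
&\hat x=\bar x+(z-\bar x)/\beta,\qquad \hat y=\bar y+\beta\big(\Psi(\hat x)-\bar y\big),\\
&\lambda=\arg\min\big\{aG(\lambda')-a\ip{\lambda'}{\hat y}+\tfrac12\norm{\lambda'-\mu}^2\mid\lambda'\in\mathcal M\big\},\label{stepl}\\
&\tilde\lambda=\bar\lambda+(\lambda-\bar\lambda)/\gamma,\qquad c=\hat x+(1-1/\gamma)\,\bar p/\rho,\\
&\tilde x=\arg\min\big\{\ell(x',\tilde\lambda)+\tfrac\rho2\norm{x'-c}^2\mid x'\in\dom\psi\big\},\label{stepx}\\
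&x=\bar x+\beta(\tilde x-\bar x),\qquad y=\bar y+\beta\big(\Psi(\tilde x)-\bar y\big),\qquad p=\gamma\rho\,(\hat x-\tilde x),\\
&z^+=P_{\mathcal Z}(z-ap),\qquad \mu^+=\lambda+a(y-\hat y),\\
&(\bar x,\bar y,\bar p,\bar\lambda)^+=\Big(1-\frac aA\Big)(\bar x,\bar y,\bar p,\bar\lambda)+\frac aA\,(x,y,p,\lambda).
\end{align}
\end{subequations}
Line (\ref{stepx}) is the only call. The extrapolated point $x$ may lie outside $\dom\psi$, but the next lemma shows that its average does not.

\begin{lemma}\label{lem:side}
Suppose that Assumption \ref{ass} holds. Perform $t\ge1$ steps (\ref{step}) on one side, starting from the centers $(z_0,\mu_0)$, with (\ref{cond}) satisfied at each step. Let $a_j,G_j,\lambda_j$ belong to step $j$, and let $A,\bar x,\bar\lambda$ be the final values. Then all steps are well defined, $\bar x\in\dom\psi$, and for all $x'\in\dom\psi$ and $\lambda'\in\mathcal M$,
\begin{equation}
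A\big[\ell(\bar x,\lambda')-\ell(x',\bar\lambda)\big]+\sum_{j=1}^ta_j\ip{\nabla G_j(\lambda_j)}{\lambda_j-\lambda'}\le\tfrac12\norm{x'-z_0}^2+\tfrac12\norm{\lambda'-\mu_0}^2.\label{side}
\end{equation}
\end{lemma}

\begin{proof}
Since $(a\rho)(a/\rho)\le1$, at least one of $\beta$ and $\gamma$ equals $1$. By (\ref{cond}), both are at most $A/a$. In particular, $\beta=\gamma=1$ in the first step, so the initial averages play no role.

Consider the convex sets
\begin{align*}
\mathcal C&=\{(x,y,\phi)\mid x\in\dom\psi,\ \ \ell(x,\lambda')\le\phi+\ip{\lambda'}{y}\ \ \forall\lambda'\in\mathcal M\},\\
\mathcal D&=\{(p,\lambda,d)\mid\lambda\in\mathcal M,\ \ d+\ip p{x'}\le\ell(x',\lambda)\ \ \forall x'\in\dom\psi\}.
\end{align*}
For $X=(x,y,\phi)$ and $Y=(p,\lambda,d)$, let
\[
\Delta(X,Y)=\phi+\ip\lambda y-d-\ip px .
\]
This function is affine in each argument and nonnegative on $\mathcal C\times\mathcal D$.

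We attach scalars $\bar\phi$ and $\bar d$, initially zero, to the averages. We show by induction that $\bar X=(\bar x,\bar y,\bar\phi)\in\mathcal C$ and $\bar Y=(\bar p,\bar\lambda,\bar d)\in\mathcal D$ after every step. By the induction hypothesis, or because $\beta=\gamma=1$ in the first step, we have $\hat x\in\mathcal Z$ and $\tilde\lambda\in\mathcal M$. So the step is well defined. By (\ref{stepx}), the vector $\tilde p=\rho(c-\tilde x)$ is a subgradient of $\ell(\cdot,\tilde\lambda)$ at $\tilde x$. Hence
\[
\tilde X=\big(\tilde x,\Psi(\tilde x),\psi(\tilde x)\big)\in\mathcal C,\qquad
\tilde Y=\big(\tilde p,\tilde\lambda,\ell(\tilde x,\tilde\lambda)-\ip{\tilde p}{\tilde x}\big)\in\mathcal D,\qquad \Delta(\tilde X,\tilde Y)=0 .
\]
The choice of $c$ gives $\bar p+\gamma(\tilde p-\bar p)=p$. Therefore
\[
X:=\bar X+\beta(\tilde X-\bar X)=(x,y,\phi),\qquad Y:=\bar Y+\gamma(\tilde Y-\bar Y)=(p,\lambda,d),
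\]
where $x,y,p,\lambda$ are those of (\ref{step}) and these equations define $\phi$ and $d$. We update $\bar\phi$ and $\bar d$ in the same way as the other averages. Then
\[
\bar X^+=\bar X+\frac{a\beta}A(\tilde X-\bar X)\in\mathcal C,\qquad \bar Y^+=\bar Y+\frac{a\gamma}A(\tilde Y-\bar Y)\in\mathcal D,
\]
because both coefficients lie in $(0,1]$ and equal $1$ in the first step. This completes the induction.

If $\gamma=1$, then $\Delta(X,Y)=(1-\beta)\Delta(\bar X,\tilde Y)\le0$. If $\beta=1$, then $\Delta(X,Y)=(1-\gamma)\Delta(\tilde X,\bar Y)\le0$. So every step satisfies
\begin{equation}
\phi-d\le\ip px-\ip\lambda y.\label{key}
\end{equation}

Next, $z-x=\beta(\hat x-\tilde x)$, and so $ap=\tau(z-x)$ with $\tau=a\rho\gamma/\beta$. We have $\tau=1$ if $\beta>1$, $\tau=a^2$ if $\gamma>1$, and $\tau=a\rho$ otherwise. In all cases $a^2\le\tau\le1$. Expanding $\norm{z^+-x'}^2\le\norm{z-ap-x'}^2$ and using $\tau-\tau^2/2\ge a^2/2$, we obtain
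\begin{equation}
a\ip p{x-x'}\le\tfrac12\big(\norm{z-x'}^2-\norm{z^+-x'}^2\big)-\tfrac{a^2}2\norm{x-z}^2.\label{reg1}
\end{equation}
The optimality condition of (\ref{stepl}) and identity (\ref{four}) give
\begin{equation}
\begin{aligned}
a\ip{\nabla G(\lambda)-y}{\lambda-\lambda'}&\le\ip{\mu-\mu^+}{\lambda-\lambda'}\\
&\le\tfrac12\big(\norm{\mu-\lambda'}^2-\norm{\mu^+-\lambda'}^2\big)+\tfrac{a^2}2\norm{y-\hat y}^2.
\end{aligned}\label{reg2}
\end{equation}
Moreover, $\norm{y-\hat y}=\beta\norm{\Psi(\tilde x)-\Psi(\hat x)}\le\norm{x-z}$. We add (\ref{reg1}) and (\ref{reg2}), apply (\ref{key}), and sum over the steps. The result is
\[
A\big[\bar\phi+\ip{\lambda'}{\bar y}-\bar d-\ip{\bar p}{x'}\big]+\sum_ja_j\ip{\nabla G_j(\lambda_j)}{\lambda_j-\lambda'}\le\tfrac12\norm{x'-z_0}^2+\tfrac12\norm{\lambda'-\mu_0}^2 .
\]
Since $\bar X\in\mathcal C$ and $\bar Y\in\mathcal D$, the bracket is at least $\ell(\bar x,\lambda')-\ell(x',\bar\lambda)$.
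\end{proof}

\subsection{Correction Step and Convergence Rate}

The calls within a round may come in any order. We therefore let the two sides work independently during a round, as in communication sliding \cite{LLZ}. They share a variable $\zeta^k=(w^k,q^k)\in\R^m\times\R^m$, whose second component estimates $\Phi(v^*)$. Fix a level $N$. In round $k=0,\dots,N-1$, put $\alpha_k=(2k+1)/(4N)$ and use
\begin{equation}
G(\lambda)=\begin{cases}\ \ \,\ip{q^k}\lambda+\frac1{2\alpha_k}\norm{\lambda-w^k}^2&\text{on the primal side},\\[1mm]
-\ip{w^k}\lambda+\frac1{2\alpha_k}\norm{\lambda-q^k}^2&\text{on the dual side}.\end{cases}\label{G}
\end{equation}
Then (\ref{stepl}) is a projection onto $\mathcal M$. On each side, the weights of round $k$ will sum to $\alpha_k$. The predictor $\tilde\zeta^k=(\tilde w^k,\tilde q^k)$ consists of the two means $\alpha_k^{-1}\sum_ja_j\lambda_j$, taken over the primal steps and over the dual steps of the round, respectively. The correction, which is of the type introduced in \cite{Ts}, is
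\begin{equation}
\zeta^{k+1}=\zeta^k-M_k(\zeta^k-\tilde\zeta^k),\qquad M_k=I_{2m}-\alpha_kJ,\qquad J=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix}.\label{corr}
\end{equation}
Algorithm \ref{alg} states the complete method. Besides its call, a step needs two values of $\Psi$ and two projections. No Jacobian is used. Each factor has to be known only when its step begins, so it may depend on all earlier answers.

\begin{algorithm}[t]
\caption{EPD-CM, in the units (\ref{units})}\label{alg}
\KwIn{A level $N\ge1$ and a starting point $(v^0,w^0)$.}
Set $q^0=\Phi(v^0)$, and give each side a clock $T=0$\;
Set $(z,\mu)=(v^0,w^0)$ on the primal side and $(z,\mu)=(w^0,q^0)$ on the dual side\;
\For{$k=0,\dots,N-1$}{
\emph{\% Prediction}\\
\While{one of the two clocks is below $k+1$}{
Read the side and the factor $\rho$ of the next call, and let $T$ be the clock of that side\;
\eIf{$T<k+1$}{
$T^+=\min\{T+\nu_N(\rho),\,k+1\}$, \ $A=\frac{(T^+)^2}{4N}$, \ $a=A-\frac{T^2}{4N}$\;
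Perform (\ref{step}) on that side with $G$ from (\ref{G}), and set $T=T^+$\;}{Discard the call\;}
}
\emph{\% Correction}\\
$\zeta^{k+1}=\zeta^k-M_k(\zeta^k-\tilde\zeta^k)$\;
}
\Return the average $\bar x$ of the primal side as $\bar v$, and that of the dual side as $\bar w$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{ass} holds and that the schedule is $N$-complete. Then the EPD-CM with level $N$ stops within the schedule and returns $(\bar v,\bar w)\in\mathcal V\times\mathcal W$ such that
\[
\cL(\bar v,w)-\cL(v,\bar w)\le\frac6N\big(r_*\norm{v-v^0}^2+s_*\norm{w-w^0}^2\big),\qquad\forall\,(v,w)\in\mathcal V\times\mathcal W.
\]
In particular, $\Gap(\bar v,\bar w)\le12LR_vR_w/N$.
\end{theorem}

\begin{proof}
The algorithm closes each round at the earliest possible call. By induction, its $k$-th round ends no later than the $k$-th member of any family of disjoint rounds. So it completes all $N$ rounds.

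In each step, $T^+\le N$ and $a\le\nu_N(\rho)T^+/(2N)$. Hence $a\le\frac12$ and
\[
a^2\le\frac{\nu_N(\rho)^2}{N}\cdot\frac{(T^+)^2}{4N}=\frac A{N+\kappa(\rho)},
\]
which gives (\ref{cond}). On each side, the weights of round $k$ sum to $\alpha_k$, and all weights sum to $N/4$.

Fix $(v,w)\in\mathcal V\times\mathcal W$, and put $q=\Phi(v)$ and $\zeta=(w,q)$. We apply Lemma \ref{lem:side} with $(x',\lambda')=(v,w)$ on the primal side and with $(x',\lambda')=(w,q)$ on the dual side. Let $\bar\lambda_1$ and $\bar\lambda_2$ be the final values of $\bar\lambda$ on these sides. The two brackets in (\ref{side}) add up to
\[
\cL(\bar v,w)-\cL(v,\bar w)+\ip{\bar\lambda_2}w-\ip{\bar\lambda_1}q .
\]
Since $J$ is skew-symmetric,
\[
\frac N4\big(\ip{\bar\lambda_2}w-\ip{\bar\lambda_1}q\big)=\sum_k\alpha_k\ip{J\tilde\zeta^k}\zeta=-\sum_k\alpha_k\ip{J\tilde\zeta^k}{\tilde\zeta^k-\zeta}.
\]
For the functions (\ref{G}), the map $\lambda\mapsto\ip{\nabla G(\lambda)}{\lambda-\lambda'}$ is convex. By Jensen's inequality, the terms of round $k$ in the two sums of (\ref{side}) add up to at least
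\[
\ip{\alpha_kJ\zeta^k+\tilde\zeta^k-\zeta^k}{\tilde\zeta^k-\zeta}.
\]
Combining these three facts with (\ref{corr}), we get
\begin{align*}
\frac N4\big[\cL(\bar v,w)-\cL(v,\bar w)\big]\le{}&\tfrac12\norm{v-v^0}^2+\norm{w-w^0}^2+\tfrac12\norm{q-q^0}^2\\
&+\sum_k\ip{\zeta^k-\zeta^{k+1}}{\tilde\zeta^k-\zeta}.
\end{align*}
Now $\zeta^{k+1}-\tilde\zeta^k=\alpha_kJ(\zeta^k-\tilde\zeta^k)$ and $\alpha_k\le1$. By (\ref{four}), the last sum is therefore at most $\frac12\norm{\zeta-\zeta^0}^2$. Since $\norm{q-q^0}\le\norm{v-v^0}$, the right-hand side is at most $\frac32(\norm{v-v^0}^2+\norm{w-w^0}^2)$. Returning to the original units proves the theorem.
\end{proof}

\subsection{Matching Lower Bound}

The hard problems have $\Phi(v)=v$, $\mathcal X=\Lambda=\R^n$, $v^0=w^0=0$, $f=F_1$ and $g=F_2^*$, where $F_2^*$ is the conjugate of $F_2$. We number the primal side $1$ and the dual side $2$, and write
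\[
\operatorname{prox}_{i,\rho}(c)=\arg\min_v\big\{F_i(v)+\tfrac\rho2\norm{v-c}^2\big\}.
\]
The primal call (\ref{pcall}) returns $\operatorname{prox}_{1,r}(c-\lambda/r)$. By Moreau's identity, the dual call (\ref{dcall}) returns $\tilde w=(sc+q-v')/s$ with $v'=\operatorname{prox}_{2,1/s}(sc+q)$, and $g(\tilde w)=\ip{\tilde w}{v'}-F_2(v')$. Since $\kappa(1/s)=\kappa(s)$, we may regard each call on side $i$ as one evaluation of $\operatorname{prox}_{i,\rho}$, with the same worth, together with the value of $F_i$ at the result.

The functions $F_1$ and $F_2$ come from discretizing $\int(u^2+u'^2)$ by linear elements with the midpoint rule. These elements are known from absorbing boundary conditions \cite{GL}, because an element of a given length is opaque at one value of the spectral parameter. We match each element to one call, and divide the elements between the two sides as in lower bounds for distributed optimization \cite{AS,WS}.

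Fix $\delta>0$. A \emph{chain} consists of cells $j=1,\dots,K+1$ with lengths $h_j\in(0,2]$ and owners $o_j\in\{1,2\}$, where $h_{K+1}=2$. Let $\mathcal I=\{j\le K\mid o_j\ne o_{j+1}\}$. Cell $j$ carries two coordinates $\xi_j,\eta_j$ of $v$, and a third coordinate $\pi_j$ if $j\in\mathcal I$. Let $E_j$ be the subspace of vectors supported on the cells $1,\dots,j$, with $E_0=\{0\}$. For $u=(u_0,\dots,u_{K+1})$, put
\[
S_j(u)=\frac{\sqrt{h_j}}2(u_{j-1}+u_j),\qquad D_j(u)=\frac{u_{j-1}-u_j}{\sqrt{h_j}} .
\]
For $i=1,2$, define
\begin{equation}
F_i(v)=\min_u\sum_{j:\,o_j=i}\Big[\frac\delta2\xi_j^2+\frac1{2\delta}\big(\eta_j+\delta D_j(u)\big)^2\Big]\label{F}
\end{equation}
subject to
\begin{equation}
u_0=1,\qquad \xi_j=S_j(u)\ \ (o_j=i),\qquad \eta_j=0\ \ (o_j\ne i),\qquad \pi_j=\sqrt\delta\,u_j\ \ (j\in\mathcal I).\label{Fc}
\end{equation}
Each $F_i$ is a convex quadratic function on an affine subspace and equals $+\infty$ elsewhere. Hence it is closed, proper and convex.

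\begin{lemma}\label{lem:opaque}
Let $1\le j\le K+1$, $c\in E_{j-1}$, and
\[
h(\rho)=\frac{2\delta}{\sqrt{1+\delta\kappa(\rho)+\delta^2}}\in(0,2).
\]
\begin{enumerate}
\item[(a)] If $o_j\ne i$, then $\operatorname{prox}_{i,\rho}(c)\in E_{j-1}$ for every $\rho>0$.
\item[(b)] If $o_j=i$ and $h_j=h(\rho)$, then $\operatorname{prox}_{i,\rho}(c)\in E_j$.
\end{enumerate}
In both cases, this point and its value under $F_i$ do not depend on the cells after $j$. In case (a), they do not depend on $h_j$ either.
\end{lemma}

\begin{proof}
We minimize over $v$ and $u$ jointly. In a cell $l$ not owned by $i$, the coordinate $\xi_l$ equals the corresponding coordinate of $c$, and $\eta_l=0$. In an owned cell, we substitute $\xi_l=S_l(u)$ and minimize over $\eta_l$. We also substitute $\pi_l=\sqrt\delta\,u_l$. Up to a constant, what remains is one term in $(u_{l-1},u_l)$ for each owned cell $l$ and one term in $u_l$ for each $l\in\mathcal I$. For $l\ge j$, the coordinates of $c$ vanish, and these terms are
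\begin{equation}
\frac{\delta+\rho}2S_l(u)^2+\frac{\delta^2}{2(\delta+1/\rho)}D_l(u)^2\qquad\text{and}\qquad\frac{\rho\delta}2u_l^2,\label{cell}
\end{equation}
with the optimal $\eta_l$ proportional to $D_l(u)$.

Only the term of cell $j$ can link $(u_0,\dots,u_{j-1})$ with $(u_j,\dots,u_{K+1})$. In case (a), it is absent. In case (b), its coefficient of $u_{j-1}u_j$ is
\[
\frac{(\delta+\rho)h_j}4-\frac{\delta^2}{(\delta+1/\rho)h_j}=0,
\]
because $(\delta+\rho)(\delta+1/\rho)=1+\delta\kappa(\rho)+\delta^2$. So the objective is a function of $(u_0,\dots,u_{j-1})$ plus a nonnegative quadratic form in $(u_j,\dots,u_{K+1})$. Some minimizer thus has $u_j=\dots=u_{K+1}=0$. The minimizing $v$ is unique, and all assertions follow.
\end{proof}

\begin{lemma}\label{lem:sol}
Let $u_j^*=\prod_{l\le j}\frac{2-h_l}{2+h_l}$. The problem defined by a chain has a saddle point with $\norm{v^*}^2=\norm{w^*}^2\le\frac12+\delta|\mathcal I|$ such that
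\[
\cL(\bar v,w^*)-\cL(v^*,\bar w)\ge\frac\delta4(u_K^*)^2,\qquad\forall\ \bar v,\bar w\in E_K .
\]
\end{lemma}

\begin{proof}
We have $u_0^*=1$, $u^*_{K+1}=0$ and $S_j(u^*)=D_j(u^*)$. Define $v^*$ by
\[
\xi_j^*=S_j(u^*),\qquad \eta^*_j=0,\qquad \pi_j^*=\sqrt\delta\,u_j^* .
\]
Let $w^*$ have the coordinates $0$, $(-1)^{o_j}\xi_j^*$ and $-(-1)^{o_j}\pi_j^*$ in the positions of $\xi_j$, $\eta_j$ and $\pi_j$, respectively. The norm bound follows from $0\le u_j^*\le1$ and
\begin{equation}
(\xi_j^*)^2=S_j(u^*)D_j(u^*)=\tfrac12\big[(u_{j-1}^*)^2-(u_j^*)^2\big].\label{xi}
\end{equation}

Let $(v,u)$ satisfy (\ref{Fc}), and put $e=u-u^*$. The bracket of an owned cell $j$ in (\ref{F}) exceeds its value at $(v^*,u^*)$ by at least
\[
\xi_j^*\eta_j+\delta\xi_j^*\big[S_j(e)+D_j(e)\big]+\frac\delta2(\xi_j-\xi_j^*)^2 .
\]
The middle term telescopes along each run of owned cells, since
\[
\xi_j^*\big[S_j(e)+D_j(e)\big]=D_j(u^*)S_j(e)+S_j(u^*)D_j(e)=u_{j-1}^*e_{j-1}-u_j^*e_j .
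\]
At the ends of the runs, we use $e_0=0$, $u^*_{K+1}=0$, and $\delta u_j^*e_j=\pi_j^*(\pi_j-\pi_j^*)$ for $j\in\mathcal I$. Taking $v=v^*$ shows that $u^*$ attains the minimum in $F_i(v^*)$. For general $v$, we obtain
\begin{equation}
F_i(v)\ge F_i(v^*)+(-1)^i\ip{w^*}{v-v^*}+\frac\delta2\sum_{j:\,o_j=i}(\xi_j-\xi_j^*)^2.\label{growth}
\end{equation}
Thus $-w^*\in\partial F_1(v^*)$ and $w^*\in\partial F_2(v^*)$, so $(v^*,w^*)$ is a saddle point. Moreover,
\begin{align*}
\cL(\bar v,w^*)-\cL(v^*,\bar w)={}&\big[F_1(\bar v)-F_1(v^*)+\ip{w^*}{\bar v-v^*}\big]\\
&+\big[F_2^*(\bar w)+F_2(v^*)-\ip{\bar w}{v^*}\big],
\end{align*}
and both brackets are nonnegative.

If $o_{K+1}=1$, the first bracket is at least $\frac\delta2(\xi^*_{K+1})^2$ by (\ref{growth}), because $\bar v\in E_K$. If $o_{K+1}=2$, let $v'$ be $v^*$ with $\eta_{K+1}$ changed to $-\delta\xi^*_{K+1}$. Using $u^*$ in (\ref{F}) gives $F_2(v')\le F_2(v^*)-\frac\delta2(\xi_{K+1}^*)^2$, and $\ip{\bar w}{v'}=\ip{\bar w}{v^*}$ because $\bar w\in E_K$. Since $F_2^*(\bar w)\ge\ip{\bar w}{v'}-F_2(v')$, the second bracket is at least $\frac\delta2(\xi^*_{K+1})^2$. By (\ref{xi}), this number equals $\frac\delta4(u_K^*)^2$.
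\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge1$. Consider a deterministic method that makes at most $t$ calls and may choose their types and factors adaptively. There is a problem satisfying Assumption \ref{ass}, with $n=m=4t+4$ and $\Phi(v)=Lv$, on which the schedule of the method is $N$-complete or its output satisfies
\[
\Gap(\bar v,\bar w)>\frac{LR_vR_w}{2000N}.
\]
\end{theorem}

\begin{proof}
Put $\delta=1/(64N)$. We build a chain while the method runs. At any time, one side is \emph{active}, starting with side $1$. A call on the active side is \emph{marked}. The $j$-th marked call, with factor $\rho_j$, creates cell $j$, which has length $h(\rho_j)$ and is owned by the active side. A \emph{phase} ends as soon as its marked calls have total worth at least $1$ at level $N$. The other side then becomes active and a new phase begins.

The construction stops when the method stops or when $2N$ phases have ended. Let $K\le t$ be the number of marked calls. We add cell $K+1$, of length $2$ and owned by the side that is then active. Thus the next cell to be created is always owned by the active side. Also $|\mathcal I|\le2N$, so the saddle point of Lemma \ref{lem:sol} has $\norm{v^*}=\norm{w^*}<1$.

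The coordinates are hidden by a resisting oracle \cite{NY}. We use $f(v)=F_1(U^Tv)$ and let $g$ be the conjugate of $F_2(U^T\cdot)$. The matrix $U$ has $n$ rows and orthonormal columns, one for each of the at most $3t+2$ coordinates of the chain. The proximal map of $F_i(U^T\cdot)$ sends a query point $c$ to
\begin{equation}
c+U\big[\operatorname{prox}_{i,\rho}(U^Tc)-U^Tc\big].\label{rot}
\end{equation}
We choose the columns of a cell when it is created, orthogonal to the earlier columns and to all query points so far, including the current one. If the method has stopped, we take the columns of cell $K+1$ orthogonal to $\bar v$ and $\bar w$ as well. The dimension $4t+4$ leaves room for these choices.

Suppose that $j-1$ cells exist when the point $c$ is queried. All later columns are orthogonal to $c$, so $U^Tc\in E_{j-1}$. Lemma \ref{lem:opaque}(a) applies if the call is unmarked, and Lemma \ref{lem:opaque}(b) applies if it is marked. In either case, the answer (\ref{rot}) and its value are determined by the cells and columns chosen up to that call. Hence all answers given during the construction are correct for the final problem. That problem satisfies Assumption \ref{ass}, with the saddle point $(Uv^*,Uw^*)$.

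Two consecutive finished phases form a round. So if $2N$ phases have ended, the schedule is $N$-complete. Otherwise, the method has stopped after at most $2N$ phases, counting the unfinished one. Every call has worth less than $1$, so the marked calls of each phase have total worth less than $2$. Hence $\sum_{j\le K}\nu_N(\rho_j)<4N$. Define $\theta_j$ by $\tanh\theta_j=h_j/2$. Then $u_K^*=\exp(-2\sum_{j\le K}\theta_j)$ and
\[
\theta_j\le\sinh\theta_j=\frac\delta{\sqrt{1+\delta\kappa(\rho_j)}}\le8\delta\,\nu_N(\rho_j).
\]
It follows that $\sum_{j\le K}\theta_j\le\frac12$ and $u_K^*\ge\exp(-1)$.

Finally, $U^T\bar v$ and $U^T\bar w$ lie in $E_K$, while $g(\bar w)\ge F_2^*(U^T\bar w)$ and $g(Uw^*)=F_2^*(w^*)$. By Lemma \ref{lem:sol},
\[
\Gap(\bar v,\bar w)\ge\cL(\bar v,Uw^*)-\cL(Uv^*,\bar w)\ge\frac{\exp(-2)}{256N}>\frac1{2000N}.\qedhere
\]
\end{proof}

The two bounds combine into the main result.

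\begin{theorem}\label{thm:main}
Over the problems satisfying Assumption \ref{ass}, every finite schedule $\mathcal S$ with $N^*(\mathcal S)\ge1$ has the deterministic minimax gap
\[
\frac1{4000}\cdot\frac{LR_vR_w}{N^*(\mathcal S)}\ \le\ \mathcal E(\mathcal S)\ \le\ 12\cdot\frac{LR_vR_w}{N^*(\mathcal S)} .
\]
If $N^*(\mathcal S)=0$, then $\mathcal E(\mathcal S)\ge LR_vR_w/2000$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:upper} with $N=N^*(\mathcal S)$ and Theorem \ref{thm:lower} with $N=N^*(\mathcal S)+1$.
\end{proof}

\begin{remark}
The lower bound uses a linear coupling that the method knows completely. So, for every schedule with $N^*\ge1$, nonlinear couplings are harder than linear ones by at most an absolute constant. The order of the calls does matter. With balanced factors, $t$ alternating pairs of calls have effective length of order $t$, whereas $t$ primal calls followed by $t$ dual calls have effective length at most $1$.
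\end{remark}

\section{Examples of Schedules}\label{sec4}

In this section, we evaluate the effective length for three kinds of schedules. An \emph{iteration} is a primal call followed by a dual call. All statements concern deterministic methods and the problems of Assumption \ref{ass}.

\begin{corollary}[Constant factors]\label{cor1}
Fix $r,s>0$, and let $\kappa=\max\{\kappa(r/r_*),\kappa(s/s_*)\}$. For $0<\varepsilon\le1/2000$, the least number of iterations with which some method guarantees $\Gap\le\varepsilon LR_vR_w$ is, up to absolute constants,
\[
\frac1\varepsilon+\sqrt{\frac\kappa\varepsilon}.
\]
\end{corollary}

\begin{proof}
Any $\lceil\sqrt{1+\kappa/N}\,\rceil$ consecutive iterations form a round at level $N$. So $t\ge2N+\sqrt{N\kappa}$ iterations are $N$-complete, and we apply Theorem \ref{thm:upper} with $N=\lceil12/\varepsilon\rceil$.

Conversely, let $N=\lfloor1/(2000\varepsilon)\rfloor$. By Theorem \ref{thm:lower}, a schedule of $t$ iterations with the stated guarantee is $N$-complete. The side with mismatch $\kappa$ then has total worth at least $N$, which means that $t\ge\sqrt{N^2+N\kappa}$.
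\end{proof}

\begin{remark}
The classical ergodic bound $O((rR_v^2+sR_w^2)/t)$ of \cite{CP} requires $rs>L^2$ and gives $O(\kappa/\varepsilon)$ iterations. By Corollary \ref{cor1}, the optimal order $1/\varepsilon$ is attainable exactly when $\kappa=O(1/\varepsilon)$. We always have $rs\ge L^2/\kappa^2$, and the choice $r=\varepsilon r_*$, $s=\varepsilon s_*$ has $\kappa\le2/\varepsilon$. Hence the smallest product that permits the optimal order is
\[
rs=\Theta(\varepsilon^2L^2).
\]
No choice of factors improves on that order. The upper bound of Corollary \ref{cor1} holds, with the same proof, for varying factors whose mismatches are at most $\kappa$. This includes factors computed from Jacobian norms as in \cite{WG}, as long as those norms stay bounded above and away from zero.
\end{remark}

\begin{corollary}[Power laws]
Let $\mathcal S_t$ consist of $t$ iterations with $r_k=r_*k^{\sigma_1}$ and $s_k=s_*k^{\sigma_2}$, and let $\sigma=\max\{|\sigma_1|,|\sigma_2|\}$. As $t\to\infty$, with constants depending only on $\sigma$,
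\[
\frac{\mathcal E(\mathcal S_t)}{LR_vR_w}=\begin{cases}\Theta(1/t),&\sigma\le1,\\ \Theta(t^{\sigma-2}),&1<\sigma<2,\\ \Theta(1/\log^2t),&\sigma=2.\end{cases}
\]
For $\sigma>2$, this ratio is bounded away from zero.
\end{corollary}

\begin{proof}
The same side has the larger mismatch, $k^\sigma+k^{-\sigma}$, in every iteration. Let $W$ be its total worth at level $N$. An $N$-complete schedule has $N\le W\le\min\{t,\sqrt N\sum_{k\le t}k^{-\sigma/2}\}$. Thus
\[
N^*\le\min\Big\{t,\ \Big(\sum_{k\le t}k^{-\sigma/2}\Big)^2\Big\}.
\]

Conversely, $W\ge2N$ implies $N$-completeness, because the iterations can be grouped successively into blocks whose worth on that side lies in $[1,2)$. For $\sigma<2$, we have $W\ge t(1+2t^\sigma/N)^{-1/2}$, which is at least $2N$ when $N\le\frac1{12}\min\{t,t^{2-\sigma}\}$. For $\sigma=2$, we have $W\ge\sqrt{N/3}\sum_{\sqrt N\le k\le t}1/k$, which is at least $2N$ when $N=\lfloor(\log t)^2/16\rfloor$ and $t$ is large. Theorem \ref{thm:main} completes the proof.
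\end{proof}

\begin{corollary}[Convergence criterion]
Consider an infinite schedule with primal factors $r_1,r_2,\dots$ and dual factors $s_1,s_2,\dots$, interleaved in any order. Let $\mathcal S_t$ consist of its first $t$ calls. Then $\mathcal E(\mathcal S_t)\to0$ if and only if
\begin{equation}
\sum_k\frac{\sqrt{r_k}}{1+r_k}=\infty\qquad\text{and}\qquad\sum_k\frac{\sqrt{s_k}}{1+s_k}=\infty.\label{muntz}
\end{equation}
\end{corollary}

\begin{proof}
For fixed $N$, each term in (\ref{muntz}) is comparable both to $\kappa(\rho)^{-1/2}$ and to $\nu_N(\rho)$, uniformly in the factor. If both series diverge, the schedule contains infinitely many disjoint rounds at every level, so $N^*(\mathcal S_t)\to\infty$.

If one series converges, then $C=\sum\kappa(\rho)^{-1/2}$ is finite on that side. The total worth of that side at level $N$ is at most $C\sqrt N$, so $N^*(\mathcal S_t)\le C^2$ for all $t$. In both cases, Theorem \ref{thm:main} gives the conclusion.
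\end{proof}

Each series in (\ref{muntz}) has the form of the classical M\"untz--Sz\'asz condition, with the exponents $\sqrt{r_k}$ or $\sqrt{s_k}$.

\section{Conclusion}\label{sec5}

For convex-concave SPPs with a Lipschitz nonlinear coupling, the best deterministic worst-case gap of a schedule with effective length $N^*\ge1$ is of order $LR_vR_w/N^*$, and the EPD-CM attains it. Over $t$ alternating iterations, any factors within a ratio $O(t)$ of the balanced ones give the optimal $O(1/t)$ rate.

The method needs the constants $L$, $R_v$ and $R_w$, and we have not optimized the absolute constants. The lower bound uses unbounded domains and a dimension proportional to the number of calls. It does not address randomized methods, fixed dimension or bounded domains, where better rates may be possible for some schedules.

\begin{thebibliography}{99}

\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vision}, vol. 40, 2011.

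\bibitem{HY} B. He and X. Yuan, ``Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective,'' \emph{SIAM J. Imaging Sci.}, vol. 5, 2012.

\bibitem{HMXY} B. He, F. Ma, S. Xu, and X. Yuan, ``A generalized primal-dual algorithm with improved convergence condition for saddle point problems,'' \emph{SIAM J. Imaging Sci.}, vol. 15, 2022.

\bibitem{Up} M. Upadhyaya, ``The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$,'' arXiv:2604.06423.

\bibitem{XH} S. Xu and B. He, ``Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems,'' arXiv:2603.00644.

\bibitem{ES} J. Eckstein and B. F. Svaiter, ``A family of projective splitting methods for the sum of two maximal monotone operators,'' \emph{Math. Program.}, vol. 111, 2008.

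\bibitem{WG} S. Wang and Y. Gong, ``A generalized primal-dual correction method for saddle-point problems with a nonlinear coupling operator,'' \emph{Int. J. Control Autom. Syst.}, vol. 23, no. 2, 2025; arXiv:2308.05388.

\bibitem{Gu} O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, vol. 2, 1992.

\bibitem{JDR} U. Jang, S. Das Gupta, and E. K. Ryu, ``Computer-assisted design of accelerated composite optimization methods: OptISTA,'' arXiv:2305.15704.

\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{OX} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol. 185, 2021.

\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, ``ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound,'' arXiv:2608.16610.

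\bibitem{Pod} I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov, ``Optimal oracle complexity of saddle-point problems with nonlinear coupling,'' arXiv:2612.50851.

\bibitem{ZW} R. Y. Zhang and J. K. White, ``Parameter insensitivity in ADMM-preconditioned solution of saddle-point problems,'' arXiv:1602.02135.

\bibitem{OSQP} B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd, ``OSQP: An operator splitting solver for quadratic programs,'' \emph{Math. Program. Comput.}, vol. 12, 2020.

\bibitem{Ne} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol. 120, 2009.

\bibitem{CT} G. Chen and M. Teboulle, ``A proximal-based decomposition method for convex minimization problems,'' \emph{Math. Program.}, vol. 64, 1994.

\bibitem{Ts} P. Tseng, ``A modified forward-backward splitting method for maximal monotone mappings,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.

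\bibitem{LLZ} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, vol. 180, 2020.

\bibitem{GL} M. N. Guddati and K.-W. Lim, ``Continued fraction absorbing boundary conditions for convex polygonal domains,'' \emph{Int. J. Numer. Methods Eng.}, vol. 66, 2006.

\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\end{thebibliography}

\end{document}
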